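# Affine Equivariant Estimates with High Breakdown Point in Polynomial Time, at Normal and Other Well-Concentrated Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We describe a coordinate-free method of deleting outliers whose cost is polynomial in both the sample size and the dimension $d$. Take a normal sample of size at least $d^2$, $d^4$ or $d^6$, up to logarithmic factors, and add any fixed fraction of arbitrary points below $1/3$, $7/15$ or $1/2$, respectively. With high probability, the mean and covariance of the cleaned data have bias bounded independently of $d$.

Neither these fractions nor these exponents can be improved by statistical query methods. Under a standard conjecture about hidden non-normal directions, they cannot be improved by any polynomial-time affine equivariant estimator with bias bounded independently of $d$.

Normality can be replaced by bounds on the Poincaré constant and the marginal densities. A randomized version then tolerates any fixed fraction below $1/2$ in polynomial time, given about $d^{12}$ observations. It handles all log-concave distributions in quasi-polynomial time.

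**AMS Subject Classification.** Primary 62F35. Secondary 62H12, 68Q25.

**Key Words and Phrases.** Breakdown point. Affine equivariance. Projection pursuit. Outlier rejection. Poincaré inequality. Statistical queries.

## 1. Introduction

Stahel (1981) and Donoho (1982) showed that an estimate of multivariate location can be both coordinate-free and highly resistant to outliers. Coordinate-free means affine equivariant: $T(\{AX_i+b\})=AT(X)+b$ for nonsingular $A$. To measure resistance, let $X$ be a sample of size $n$ from a distribution $P$ on $R^d$, with mean $\mu$ and nonsingular covariance $\Sigma$. An adversary who has seen $X$ adds a dataset $Y$ and lists $X\cup Y$ in any order. The maximum bias is

$$B_\varepsilon(T,X)=\sup\Big\{|\Sigma^{-1/2}(T(X\cup Y)-\mu)|:\ \frac{\#Y}{n+\#Y}\le\varepsilon\Big\}. \tag{1.1}$$

The breakdown point of $T$ at $X$ exceeds $\varepsilon$ exactly when (1.1) is finite.

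Donoho and Gasko (1987) compared two families of affine equivariant methods. Those which examine every one-dimensional view of the data reach breakdown points near $1/3$ or $1/2$, at a cost of $n$ to a power growing with $d$. Those which peel the data, or delete observations of large Mahalanobis distance, stop at about $1/(d+1)$. They left open whether high breakdown could be had at a reasonable cost.

Tukey's median still takes about $n^{d-1}$ operations in the worst case (Chan, Har-Peled and Jones, 2021), and there is evidence that arbitrary datasets are intractable (Bernholt, 2006; Hardt and Moitra, 2013). However, Donoho and Gasko obtained their $1/3$ with random good data and arbitrary outliers. We ask what breakdown point can be reached in polynomial time in that setting.

For normal samples the answer is a staircase.

| Sample size $n=d^\gamma$ | $1<\gamma<2$ | $2<\gamma<4$ | $4<\gamma<6$ | $\gamma>6$ |
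|---|---|---|---|---|
| Critical contamination | $0$ | $1/3$ | $7/15$ | $1/2$ |

Below each entry we give a deterministic polynomial-time estimator whose bias is bounded independently of $d$ (Theorem 3.1). Above it, every method based on polynomially many averages, each accurate to $n^{-1/2}$, has unbounded bias (Theorem 4.1). Above it, too, any polynomial-time affine equivariant estimator with bias bounded independently of $d$ would refute a standard conjecture (Theorem 4.2). With unlimited computation the breakdown point is $1/2$ in all four columns.

The fractions have a simple origin. To an equivariant method, outliers that are very far away are the same as good data that are very flat. So the method must find a view in which a fraction $1-\varepsilon$ of the points nearly coincide. The adversary hides this view by making its first few moments look normal. The largest atom compatible with the first 4, 8 or 12 normal moments has mass $2/3$, $8/15$ or $16/35$. The main work is to *find* the view as soon as one of these moments must be wrong, although the outliers may create many misleading views.

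Our second result removes normality. For unknown $P$ with bounded Poincaré constant and marginal densities, every fixed $\varepsilon<1/2$ can be tolerated in polynomial time (Theorem 3.2). The earlier polynomial-time methods known to us either require $\varepsilon$ to be small, or require an algebraic certificate that no thin slab carries much probability. Such certificates were available only for special families. We need none.

### Contents of Paper

Section 2 gives two facts about moments. Section 3 defines the estimators and states their breakdown properties. Section 4 gives the obstacles to doing better. Section 5 discusses related work and limitations. The proofs are collected in section 6.

## 2. Flat Views and Tame Datasets

We identify a dataset with its empirical distribution, and write $E_Q$ and $\mathrm{Var}_Q$ for mean and variance under $Q$. A distribution is *standardized* if it has mean $0$ and covariance $I$. The standard normal distribution, in any dimension, is $\Phi$. Put

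$$\lambda_0=1,\quad \lambda_2=\tfrac23,\quad \lambda_4=\tfrac8{15},\quad \lambda_6=\tfrac{16}{35},\qquad \beta_m=\min(1-\lambda_m,\tfrac12).$$

**Lemma 2.1.** *Let $m\in\{0,2,4,6\}$.*

*(a) For every real $t$ there is a polynomial $q$ of degree at most $m$ with $q(t)=1$ and $E_\Phi q^2\le\lambda_m$.*

*(b) If $0<\alpha<\lambda_m$, some finitely supported distribution has mass at least $\alpha$ at a point $t>0$ and has the same first $2m+3$ moments as $N(0,1)$.*

For a tensor $U$, let $\|U\|^2$ be the sum of the squares of its entries. We write $U(v)$ or $U(W)$ for the contraction of $U$ with a vector $v$ or with a tensor $W$ of lower order. For a polynomial $p$, put

$$D_Q(p)=\sum_{j\ge1}E_Q\|\nabla^jp\|^2 .$$

Call $Q$ *$(K,k)$-tame* if $\mathrm{Var}_Q\,p\le K D_Q(p)$ for all $p$ of degree at most $k$. For a dataset, checking this is an eigenvalue problem.

The *Poincaré constant* of $Q$ is the least $K$ such that $\mathrm{Var}_Qf\le KE_Q|\nabla f|^2$ for all smooth $f$. A distribution with Poincaré constant $K$ is $(K,k)$-tame for every $k$.

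Let $\Lambda(\theta)=\log E_Qe^{\theta^Tz}$. The cumulants $\kappa_j$ and the Appell polynomials $A_j(z)$ of $Q$ are the symmetric tensors defined by

$$\Lambda(\theta)=\sum_j\frac{\langle\kappa_j,\theta^{\otimes j}\rangle}{j!},\qquad e^{\theta^Tz-\Lambda(\theta)}=\sum_j\frac{\langle A_j(z),\theta^{\otimes j}\rangle}{j!}. \tag{2.1}$$

**Lemma 2.2.** *Let $Q$ be standardized and $(K,k)$-tame, with $K\ge1$ and $\Lambda$ finite near $0$. There is $C=O_k(K^k)$ such that, for $1\le j\le k$, every tensor $U$ of order $j$, every function $f$ and every unit vector $v$,*

$$E_Q\langle U,A_j\rangle^2\le C\|U\|^2,\qquad \|E_QfA_j\|^2\le CE_Qf^2,\qquad\|\kappa_{j+1}(v)\|^2\le C .$$

These bounds do not involve $d$. They are what makes the flat views of a tame dataset accessible to a search.

## 3. Breakdown Properties of the Cleaned Mean

### 3.1. The procedure

The procedure has a *normal version*, with $k=2$ and $m\in\{2,4,6\}$, and a *general version*, with $k=12$ and $m=6$. It takes a tuning number $M\ge2$, and we put $\delta=1/(20M)$. The other parameters, $K_0,\omega,R,\Delta,K_1,r,\zeta$, depend only on $M$ and are chosen in section 6.3.

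Each observation starts with no demerits. In each round, standardize the remaining data to get a dataset $Z=\{z_i\}$, and proceed as follows.

**[A]** If $Z$ is not $(K_0,k)$-tame, take $p$ of degree at most $k$ with $\mathrm{Var}_Z\,p>K_0D_Z(p)$. Put $\tau_i=(p(z_i)-\mathrm{Med}_Z\,p)^2$. Give observation $i$ a further $\tau_i/\max_j\tau_j$ demerits. Delete every observation whose total has reached $1$.

**[B]** If $Z$ is tame, form the list of directions described below. Suppose that, for some $u$ in the list, an interval of length $\omega$ and center $t$ contains at least half the values $u^Tz_i$. Delete every observation with $|u^Tz_i-t|>1/2$.

When neither step applies, stop. Report the mean $T_C$ and covariance $V_C$ of the remaining observations, in the original coordinates. For completeness, also stop if the remaining data have singular covariance or if a step would delete them all.

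We make the standardization unique by rotating so that the first $d$ linearly independent $z_i$ form a triangular matrix with positive diagonal. The procedure then sees the same numbers for a dataset and for any affine image of it. So $T_C$ and $V_C$ are exactly affine equivariant.

**The list of directions.** Partition $[-R,R)$ into intervals of length $\Delta$. A vector $v$ and one such interval $J$ define a *slice* $S=\{z\in Z:v^Tz\in J\}$. Each nonempty slice proposes a set $\mathcal E(S)$ of unit vectors.

Start from $v=0$. The children of a vector $v$ with $|v|\le2$ are the vectors $v+\zeta e$, where $e$ is proposed by a slice of $v$. Continue for $\lceil\zeta^{-2}\rceil$ generations. The list consists of all the nonzero vectors obtained, scaled to unit length.

The set $\mathcal E(S)$ consists of the $r$ leading eigenvectors, with both signs, of the symmetric matrices below. Eigenvalues are ranked by absolute value, and all eigenvectors are taken if $r\ge d$.

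*Normal version.* Let $w$ range over probability vectors on $S$. Let $g$ range over polynomials of degree at most $2m$ with $E_\Phi g=0$ and $E_\Phi g^2\le K_1$. Put

$$\psi(w,g)=\max\Big\{\sum_{i\in S}w_ip(z_i)^2-E_\Phi(gp^2):\ \deg p\le m,\ E_\Phi p^2=1\Big\}.$$

Minimize the convex function

$$\#S\cdot|w|^2+\frac2\delta\big(\psi(w,g)-1-3\delta\big)_+ . \tag{3.1}$$

Use the single matrix $E_\Phi\nabla g\nabla g^T$. In words, we spread weight over the slice as evenly as possible while explaining its moments by a bounded perturbation of the normal law. Then we ask in which directions the perturbation varies.

*General version.* Let $\kappa_j$ and $A_j$ belong to $Z$. Use the matrices of the quadratic forms $v\mapsto\|(E_SA_j)(v)\|^2$, for $1\le j\le12$. Also use the matrices $\kappa_j(W)$, for $3\le j\le12$. Here $W$ runs through a table of $(2d)^K$ tensors of order $j-2$ with independent standard normal entries, where $K$ is as in Theorem 3.2. The tables are drawn once and serve for all datasets.

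### 3.2. Results

Cost is counted in arithmetic operations, comparisons and square roots. All exponents written $O(1)$ are absolute constants, and $n\ge3$.

**Theorem 3.1.** *Let $m\in\{2,4,6\}$, $0\le\varepsilon<\beta_m$ and $M\ge1/(\beta_m-\varepsilon)$. There is $K=M^{O(1)}$ with the following property. Let $X$ be a sample from $N(\mu,\Sigma)$ of size $n\ge K(d\log^3n)^m$. With probability at least $1-1/n$, simultaneously for all $Y$ with $\#Y/(n+\#Y)\le\varepsilon$, the normal version applied to $X\cup Y$ gives*

$$|\Sigma^{-1/2}(T_C-\mu)|\le K,\qquad K^{-1}\Sigma\preceq V_C\preceq K\Sigma , \tag{3.2}$$

*and it deletes nothing if $Y$ is empty. The procedure is deterministic, and uses at most $e^K(Nd)^{O(1)}$ operations on any dataset of size $N$.*

The cost does not depend on how remote the outliers are. On clean data, $T_C$ is the sample mean with high probability, so no efficiency is lost.

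We may let $M$ grow like a small power of $\log d$, so that $e^K\le d$. This gives one polynomial-time estimator with breakdown point at least $\beta_m-o(1)$, with high probability, at normal samples of size $n\ge d^\gamma$, $\gamma>m$.

**Theorem 3.2.** *Let $0\le\varepsilon<1/2$ and $M\ge1/(\frac12-\varepsilon)$. There is $K=M^{O(1)}$ such that the tables have the following property with probability at least $1-e^{-Kd}$.*

*Let $P$ be any distribution whose standardized form has Poincaré constant at most $M$, and has density at most $M$ in every one-dimensional projection. Let $X$ be a sample from $P$ of size $n\ge K(d\log^3n)^{12}$. With probability at least $1-1/n$, the general version satisfies (3.2) simultaneously for all $Y$ with $\#Y/(n+\#Y)\le\varepsilon$, and deletes nothing if $Y$ is empty.*

*The procedure uses at most $(2d)^{M^{O(1)}}N^{O(1)}$ operations on any dataset of size $N$.*

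No symmetry is assumed, and the procedure knows nothing about $P$ except $M$.

A standardized log-concave distribution has marginal densities at most $1$ (Lovász and Vempala, 2007) and Poincaré constant $O(\log 2d)$ (Klartag, 2023). Substituting these bounds gives the following.

**Corollary 3.3.** *Fix $\varepsilon<1/2$. For large $d$, a randomized affine equivariant estimator, computable in $\exp((\log d)^{O(1)})N^{O(1)}$ operations, has breakdown point above $\varepsilon$ with high probability at samples of size $n\ge d^{13}$ from any log-concave density. The cost is polynomial on any log-concave family whose standardized Poincaré constants are bounded.*

Affine images of products of one-dimensional log-concave laws form such a family. The Kannan–Lovász–Simonovits conjecture is the assertion that all log-concave densities do.

## 4. Methods Which Cannot Do Better

In this section $m\in\{0,2,4\}$ and $\beta_m<\varepsilon<1/2$. The next step of the staircase requires about $d^{m+2}$ observations. We consider what happens with fewer.

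### 4.1. Methods built from averages

A *statistical query method* (Kearns, 1998) asks for the means of functions $f:R^d\to[0,1]$ under the contaminated distribution. Each question may depend on earlier answers. Each answer may be in error by a tolerance $\tau$, and $\tau=n^{-1/2}$ represents the sampling error of $n$ observations. Counting the points in a halfspace is one such question.

**Theorem 4.1.** *Let $\gamma<m+2$. There is $c>0$ such that the following holds for all large $d$. Take any method that asks at most $\exp(d^c)$ questions with tolerance $d^{-\gamma/2}$, and any $B<\infty$. Then there are a distribution $(1-\varepsilon)N(\mu,\Sigma)+\varepsilon Q$ and admissible answers for which the output $T$ satisfies $|\Sigma^{-1/2}(T-\mu)|>B$ with probability at least $1/3$.*

Here $B$ may depend on $d$ in any way, so this is breakdown in the strict sense.

### 4.2. Arbitrary polynomial-time methods

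For a distribution $F$ on the line, let $P_{F,u}$ have law $F$ along the unit vector $u$ and an independent standard normal law on $u^\perp$. The *hidden direction problem* is to distinguish a sample from $\Phi$ from a sample from $P_{F,u}$, with $u$ uniform and unknown.

Fix a finite mixture $F$ of normal laws with a common variance in $(0,1)$, and suppose its first $\ell-1$ moments are those of $N(0,1)$. It is conjectured that no polynomial-time test succeeds with $d^\gamma$ observations when $\gamma<\ell/2$. Evidence in several models of computation is given by Diakonikolas, Kane and Stewart (2017), Dudeja and Hsu (2024), and Diakonikolas, Karmalkar, Pang and Potechin (2024).

**Theorem 4.2.** *Let $B$ be a constant and let $n_0(d)\to\infty$. Suppose $T$ is affine equivariant, and $B_\varepsilon(T,X)\le B$ with probability tending to $1$ as $d\to\infty$, uniformly over normal samples of size $n\ge n_0(d)$. Then, for some fixed mixture $F$ as above with $\ell=2m+4$, two evaluations of $T$ solve the hidden direction problem with $6n_0$ observations and error probability tending to $0$.*

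## 5. Discussion

### 5.1. Earlier polynomial-time estimators

Diakonikolas et al. (2016) and Lai, Rao and Vempala (2016) began the study of polynomial-time robust estimation in high dimensions. With unknown covariance, their methods tolerate a small constant fraction of outliers. For normal data, about $d^2$ observations suffice for this (Diakonikolas et al., 2017). Kothari, Steinhardt and Steurer (2018) cover distributions with bounded Poincaré constant, again for small $\varepsilon$.

The fraction $1/2$ is attainable when a bound on the covariance is supplied (Zhu, Jiao and Steinhardt, 2022), but such a bound refers to a coordinate system. Gao, Shan, Srinivas and Vijayaraghavan (2025) approximate minimum volume ellipsoids for arbitrary data, within a factor depending on a condition number.

The closest work is on list decoding, in particular Bakshi and Kothari (2021) and Ivkov and Kothari (2022). They allow any fixed fraction of good data. For normal data, tolerance of any $\varepsilon<1/2$ with some polynomial sample size is essentially contained in their work. What Theorem 3.1 adds is the exact fractions and exponents.

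Those methods require sum-of-squares certificates of anti-concentration. Such certificates were known mainly for rotation-invariant laws, and in quasi-polynomial size for certain product laws and $\ell_p$ balls (Bakshi et al., 2024). Theorem 3.2 dispenses with them.

### 5.2. Sources of the technique

Step [A] is a filter in the sense of Diakonikolas et al. (2016). In degree 2 it is close to that of Diakonikolas, Kane, Lee, Pensia and Pittas (2023), whose Frobenius-norm guarantee still allows flat directions. Minimizing $|w|^2$ to force overlap with the good data is an idea used by Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020).

The first bound in Lemma 2.2 follows Liu and Li (2022). Random contraction of a tensor is used as in Ma, Shi and Steurer (2016). Peña and Prieto (2001) searched for outliers along directions of extreme kurtosis.

Section 4 uses the moment-matching construction of Diakonikolas, Kane and Stewart (2017). Diakonikolas, Kane, Pensia, Pittas and Stewart (2021) used it to hide a small fraction of good data in regression. Diakonikolas, Kane, Ren and Sun (2023) showed that it needs no chi-square bound.

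### 5.3. Limitations

The constants are very large, and the procedure as stated is not a practical one. Heavy-tailed good data are not covered. The output may depend on the order in which the observations are listed, although the guarantees hold for every order. Theorem 4.1 concerns a restricted class of methods, and Theorem 4.2 yields a lower bound only under the conjecture. We do not know whether the exponent 12 in Theorem 3.2 is necessary.

## 6. Proofs

### 6.1. Notation and Background

In section 6.3, $C$ and $c$ denote positive quantities with $C,1/c\le M^{O(1)}$. They may change from line to line and may depend on parameters already chosen. They never depend on $d$, $n$ or the data.

A *slab* is a set $\{x:v^Tx\in J\}$ with $J$ an interval. The operator norm is $\|\cdot\|_{op}$. We use the following standard facts; for (F1) and (F2), see Tropp (2015).

**(F1)** Let $\phi_1,\dots,\phi_n$ be i.i.d. in $R^D$, with $|\phi_i|^2\le L$ and $E\phi_i\phi_i^T\preceq aI$. For $0<t\le1$, we have $n^{-1}\sum\phi_i\phi_i^T\preceq(1+t)aI$ except with probability $D\exp(-t^2an/3L)$.

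**(F2)** For symmetric $d\times d$ matrices $U_i$ and independent standard normal $W_i$,
$$E\Big\|\sum W_iU_i\Big\|_{op}\le\Big(2\log(2d)\,\Big\|\sum U_i^2\Big\|_{op}\Big)^{1/2}.$$

**(F3)** On a class of sets of VC dimension $D$, empirical and true probabilities differ by $O(\sqrt{(D+\log n)/n})$, except with probability $n^{-2}$.

**(F4)** $\Phi$ has Poincaré constant $1$. If $\deg p\le j$, then $E_\Phi p^4\le9^j(E_\Phi p^2)^2$ and $E_\Phi|\nabla p|^2\le jE_\Phi p^2$.

**(F5)** If the Poincaré constant is at most $M$, each centered coordinate has exponential tails with scale $O(\sqrt M)$.

**Lemma 6.1.** *Let $\Gamma\succeq0$, $\mathrm{tr}\,\Gamma\le a$, and $y^T\Gamma y\ge a'>0$ with $|y|=1$. One of the $\lceil2a/a'\rceil$ leading eigenvectors $e$ of $\Gamma$ has $(e^Ty)^2\ge a'/2a$.*

**Proof.** At most $2a/a'$ eigenvalues exceed $a'/2$. They contribute at least $a'/2$ to $y^T\Gamma y$, and their sum is at most $a$. ∎

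### 6.2. Proofs for Section 2

**Proof of Lemma 2.1.** Let $h_j$ be the orthonormal Hermite polynomials, and put $\mathcal K_m(x,t)=\sum_{j\le m}h_j(x)h_j(t)$. Then $\mathcal K_0=1$, and direct expansion gives

$$\mathcal K_2(t,t)=\tfrac32+\tfrac12t^4,\qquad \mathcal K_4(t,t)=\tfrac{15}8+\tfrac1{24}t^4\big[(t^2-4)^2+14\big],$$

$$\mathcal K_6(t,t)=\tfrac{35}{16}+\tfrac1{720}t^4\big[(t^4-12t^2+35)^2+11t^4+350\big].$$

So $\mathcal K_m(t,t)\ge\mathcal K_m(0,0)=1/\lambda_m$. The polynomial $q=\mathcal K_m(\cdot,t)/\mathcal K_m(t,t)$ proves (a).

Since $h_{m+1}(0)=0$, we have $\alpha\mathcal K_{m+1}(0,0)<1$. Choose $t>0$ with $\alpha\mathcal K_{m+1}(t,t)<1$, and put $\mathcal Lf=E_\Phi f-\alpha f(t)$.

For $\deg p\le m+1$, Cauchy–Schwarz gives $p(t)^2\le\mathcal K_{m+1}(t,t)E_\Phi p^2$. So $(p,q)=\mathcal L(pq)$ is an inner product on these polynomials. Define a self-adjoint operator $\mathcal J$ by $(\mathcal Jp,q)=\mathcal L(xpq)$.

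Then $\mathcal J^i1=x^i$ for $i\le m+1$, and hence $(\mathcal J^i1,1)=\mathcal L(x^i)$ for $i\le2m+3$. Take the spectral measure of $\mathcal J$ at the vector $1$ and add mass $\alpha$ at $t$. This proves (b). ∎

**Proof of Lemma 2.2.** We may take $U$ symmetric. From (2.1), $A_0=1$, $E_QA_j=0$ for $j\ge1$, and

$$v^T\nabla\langle U,A_j\rangle=j\langle U(v),A_{j-1}\rangle. \tag{6.1}$$

So the entries of $\nabla^i\langle U,A_j\rangle$ are $\frac{j!}{(j-i)!}\langle U_I,A_{j-i}\rangle$, where $U_I$ is $U$ with $i$ indices fixed. Moreover $\sum_I\|U_I\|^2=\|U\|^2$. Tameness and induction on $j$ give the first bound.

The second bound follows by Cauchy–Schwarz. For the third, the identity $E_Q[v^Tz\,e^{\theta^Tz-\Lambda(\theta)}]=v^T\nabla\Lambda(\theta)$ shows that $\kappa_{j+1}(v)=E_Q[v^Tz\,A_j]$. Apply the second bound with $f=v^Tz$. ∎

### 6.3. Proofs for Section 3

By equivariance, assume that $P$ is standardized. In both theorems, $P$ then has Poincaré constant and marginal densities at most $M$. Also $\beta_m-\varepsilon\ge20\delta$, and $N=n+\#Y$ satisfies $(1-\varepsilon)N\le n$, so that $N\le2n$.

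Four auxiliary parameters $\rho,\nu,\eta,\xi$ appear below. The order of choice is
$$K_0,\ \omega,\ \rho,\ R,\ \Delta,\ \nu,\ \eta,\ K_1,\ \xi,\ r,\ \zeta.$$
We always take $\xi\le\delta/4$ and $\eta\le\rho\le1/2$.

**Lemma 6.2.** *Given $\xi\ge M^{-O(1)}$, and for $K=M^{O(1)}$ large enough, the following hold with probability at least $1-1/n$. The constant $C$ does not depend on $\xi$.*

*(S1) $E_X(p-E_Pp)^2\le C\sum_{j\ge1}\|E_P\nabla^jp\|^2$ whenever $\deg p\le k$.*

*(S2) $|E_X1_H-P(H)|\le\xi$ for every slab $H$.*

*(S3) In Theorem 3.1, $E_X(1_Hp^2)\le E_P(1_Hp^2)+\xi E_Pp^2$ for every slab $H$, whenever $\deg p\le m$.*

**Proof.** By (F5), all coordinates of all observations are at most $C\log n$ in absolute value, except with probability $n^{-2}$.

Let $\phi=(A_1,\dots,A_k)$ be formed from $P$. Lemma 2.2 gives $E_P\phi\phi^T\preceq CI$. Each entry of $A_j$ is a polynomial of degree $j$ in at most $j$ coordinates, with coefficients bounded by $C$. So $|\phi|^2\le C(d\log^2n)^k$ on the cube just described.

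Apply (F1) to $\phi$ times the indicator of that cube. This gives $E_X\phi\phi^T\preceq CI$, except with probability $O(n^{-2})$. By (6.1),
$$p-E_Pp=\sum_{j\ge1}\langle E_P\nabla^jp,A_j\rangle/j!,$$
and (S1) follows. Statement (S2) follows from (F3).

For (S3), take $E_Pp^2=1$. The same use of (F1), with orthonormal Hermite polynomials, gives $E_Xp^2\le1+\xi/3$ for all such $p$.

Put $a=3\cdot9^m/\xi$. The sets $H^c\cap\{p^2>s\}$ have VC dimension $O(d^m)$. By (F3), their empirical and true probabilities differ by at most $\xi/3a$. Integrating over $0\le s\le a$ gives

$$E_X(1_Hp^2)\le E_Xp^2-E_X\big(1_{H^c}\min(p^2,a)\big)\le1+\tfrac{2\xi}3-E_P\big(1_{H^c}\min(p^2,a)\big).$$

By (F4), $E_P(p^2-a)_+\le9^m/a=\xi/3$. This proves (S3). ∎

Fix a sample with these properties and any admissible $Y$. In a given round, let $G$ be the good observations that remain, and let $z=Lx+b$ be the standardization. From now on we express $X$ and $P$, and take derivatives, in the $z$ coordinates. We shall show that always

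$$\#G\ge(1-\delta^2)n. \tag{6.2}$$

Under (6.2), $G$ makes up at least a fraction $\frac12+\delta$ of $Z$. So *any half of $Z$ contains at least $\delta n/2$ good points.*

**Lemma 6.3.** *Under (6.2), the remaining data have nonsingular covariance, $\|L\|_{op}+|b|\le C$, and*

$$E_X(u^Tz-u^Tb)^2\le C|L^Tu|^2\quad\text{for all }u, \tag{6.3}$$

$$E_X(p-E_Pp)^2\le CD_Z(p)\quad\text{whenever }\deg p\le k. \tag{6.4}$$

**Proof.** By (S2) and the density bound, a slab of width $1/4M$ in the $x$ coordinates contains at most $n/2$ good points. So the covariance of $G$ in those coordinates is at least $cI$. This gives nonsingularity.

Since $E_Gzz^T\preceq2I$, it also gives $\|L\|_{op}\le C$. Inequality (6.3) is (S1) for linear functions. It implies $|E_Gz-b|\le C$, so $|b|\le C$.

Since $\|L\|_{op}\le C$, the chain rule shows that (S1) holds in the $z$ coordinates too. Apply it to each entry of $\nabla^jp$:

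$$\|E_G\nabla^jp-E_P\nabla^jp\|^2\le2E_X\|\nabla^jp-E_P\nabla^jp\|^2\le C\sum_{i>j}\|E_P\nabla^ip\|^2 .$$

Downward induction on $j\ge1$ gives $\|E_P\nabla^jp\|^2\le C\sum_{i\ge j}\|E_G\nabla^ip\|^2\le CD_Z(p)$. Substituting in (S1) gives (6.4). ∎

**Lemma 6.4.** *For suitable $K_0$ and $\omega$, (6.2) holds throughout the procedure. If $Y$ is empty, nothing is deleted.*

**Proof.** Suppose (6.2) holds before a step.

Consider step [A], and write $D=D_Z(p)$. Half of $Z$, and so at least $\delta n/2$ good points, satisfy $|p-E_Pp|\ge|\mathrm{Med}_Z\,p-E_Pp|$. By (6.4), $(\mathrm{Med}_Z\,p-E_Pp)^2\le CD$. Hence $\sum_G\tau_i\le CnD$, while
$$\sum_Z\tau_i\ge\#Z\cdot\mathrm{Var}_Z\,p\ge nK_0D/2.$$
Choose $K_0$ so that good points receive at most a fraction $\delta^2/8$ of the demerits given in the step.

Consider step [B]. The slab found contains at least $\delta n/2$ good points, so its probability is at least $\delta/4$. The density bound gives $M\omega/|L^Tu|\ge\delta/4$, that is, $|L^Tu|\le C\omega$.

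Applying (6.3) to those good points gives $|t-u^Tb|\le C\omega$. Therefore $E_X(u^Tz-t)^2\le C\omega^2$, and at most $C\omega^2n$ good points are deleted.

On the other hand, $D_Z((u^Tz)^2)=8$, so tameness gives $E_Z(u^Tz)^4\le1+8K_0$. Since half of $Z$ lies in the slab, $|t|\le2$. If a fraction $\pi$ of $Z$ is deleted, Cauchy–Schwarz gives

$$1\le E_Z(u^Tz-t)^2\le\tfrac14+(C\pi)^{1/2}.$$

So $\pi\ge c$, with $c$ independent of $\omega\le1$. Choose $\omega$ so that at most a fraction $\delta^2/4$ of the points deleted in the step are good.

No observation ever holds more than 2 demerits, so at most $2N\le4n$ demerits are given in all. The steps [A] up to the present one have thus deleted at most $\delta^2n/2$ good points. The steps [B] have deleted at most $\delta^2N/4\le\delta^2n/2$. So (6.2) persists.

If $Y$ is empty, the good fraction in either kind of step would be $1$. Thus neither step can occur. ∎

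Now choose $\rho$ so that the following holds:

(6.5) *If $u,u'$ are unit vectors with $|L^Tu|\le\rho$ and $|u'-u|\le2\rho$, then $u'$ passes the test in [B].*

This is possible because $|L^Tu'|\le C\rho$. For small $\rho$, (6.3) puts all but $\delta n/2$ good points within $\omega/2$ of $u'^Tb$. By (6.2), at least $(1-\delta)n\ge N/2$ of these remain in $Z$.

The next lemma turns an imperfect guess $v$ at a flat direction $u$ into a slice which is flat along the error $u-v$.

**Lemma 6.5.** *For suitable $R,\Delta,\nu,\eta$, the following holds. Suppose $|u|=1$, $|L^Tu|\le\eta$ and $\rho\le|u-v|\le1$. Put $y=(u-v)/|u-v|$. There are a slice $S=Z\cap H$ of $v$, a set $S_0\subset S\cap G$, and a polynomial $q$ of degree at most $m$, such that*

$$\#S_0\ge\nu n,\qquad \#S_0\ge(1-\delta)\,\#(X\cap H),\qquad \#S_0\ge(1-\varepsilon-4\delta)\,\#S, \tag{6.6}$$

$$E_\Phi q^2\le\lambda_m,\qquad q(y^Tz)^2\ge1-\delta\ \text{ on }S_0. \tag{6.7}$$

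**Proof.** Call a point of $X$ *regular* if it is in $G$, if $v^Tz\in[-R,R)$, and if $|u^Tz-u^Tb|\le\Delta$. Take $R$ large, and take $\eta\le c\Delta$. By (6.2) and (6.3), at most $2\delta^2n$ points of $X$ are not regular.

Put $\nu=\delta\Delta/2R$. Among the $2R/\Delta$ slabs, discard those in which more than a fraction $\delta$ of the points of $X$ are not regular. Together these contain at most $2\delta n$ points of $X$. Discard also the slabs with fewer than $\nu n$ regular points. Together these contain at most $\delta n$ regular points.

The other slabs contain at least $(1-4\delta)n\ge(1-\varepsilon-4\delta)N$ regular points, and at most $N$ points of $Z$. So one of them satisfies (6.6), with $S_0$ its set of regular points.

Let $t_J$ be the center of its interval, and put $t=(u^Tb-t_J)/|u-v|$. Then $|t|\le(|b|+R)/\rho\le C$, and $|y^Tz-t|\le2\Delta/\rho$ on $S_0$.

Take $q$ from Lemma 2.1(a). Its coefficients are bounded by an absolute constant. So $|q(y^Tz)-1|\le C\Delta$ on $S_0$, with $C$ independent of $\Delta\le\rho/2$. Choosing $\Delta$ small gives (6.7). ∎

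**Lemma 6.6.** *In the normal version, let $Z$ be tame and let $S,y$ be as in Lemma 6.5. For suitable $K_1,\xi,r$, some $e\in\mathcal E(S)$ has $e^Ty\ge c$.*

**Proof.** *Step 1: comparing $P$ with $\Phi$.* In the $z$ coordinates, $P=N(b,LL^T)$. Let $p=z^T\Omega z$, with $\Omega$ symmetric and $\|\Omega\|=1$. Then $D_Z(p)=8$.

Tameness gives $|E_Gp-E_Zp|\le C$, and (6.4) gives $|E_Gp-E_Pp|\le C$. Thus $\langle\Omega,LL^T+bb^T-I\rangle\le C$ for every such $\Omega$. Hence $\|LL^T-I\|\le C$. Now

$$E_P\exp(\theta^Tz-|\theta|^2/2)=\exp\big(\theta^Tb+\theta^T(LL^T-I)\theta/2\big).$$

So the $P$-mean of each Hermite tensor of order at most $4m$ is a sum of boundedly many tensor products of $b$ and $LL^T-I$. Its norm is at most $C$. Equivalently, $|E_Pf|\le C(E_\Phi f^2)^{1/2}$ for $\deg f\le4m$. Applying this to $f^2$ and using (F4),

$$E_Pf^2\le CE_\Phi f^2\qquad(\deg f\le2m). \tag{6.8}$$

*Step 2: the good points incur no penalty.* Take $\xi\le\delta\nu/2$. By (S2) and (6.6), $P(H)\ge\nu/2$ and $nP(H)\le(1+2\delta)\#S_0$.

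By (6.8), the functional $f\mapsto E_P(f\mid H)$ has $L^2(\Phi)$ norm at most $C$ on polynomials of degree at most $2m$. It sends $1$ to $1$. So it equals $E_\Phi((1+g_0)f)$, where $\deg g_0\le2m$, $E_\Phi g_0=0$ and $E_\Phi g_0^2\le C$.

Put $g_1=(1+2\delta)g_0$, and choose $K_1$ large enough to admit $g_1$. Let $w_0$ be uniform on $S_0$. If $\deg p\le m$ and $E_\Phi p^2=1$, then (S3) and (6.8) give

$$E_{S_0}p^2\le(1+2\delta)E_P(p^2\mid H)+C\xi/\nu\le1+3\delta+E_\Phi(g_1p^2),$$

once $\xi$ is small enough. So $\psi(w_0,g_1)\le1+3\delta$.

*Step 3: the minimizer gives the good points their share.* Let $(w,g)$ minimize (3.1), and let $\Pi\ge0$ be its penalty term. Move a fraction $s$ of the way towards $(w_0,g_1)$. By convexity, the penalty becomes at most $(1-s)\Pi$. Letting $s\downarrow0$ gives $2\#S\cdot w^T(w_0-w)\ge\Pi$. Since $\#S\cdot|w|^2\ge1$,

$$2\,\frac{\#S}{\#S_0}\,w(S_0)\ge2+\Pi .$$

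Therefore $w(S_0)\ge1-\varepsilon-4\delta$. As $\#S\le2\#S_0$, we also get $\Pi\le2$, which means $\psi(w,g)\le1+4\delta$.

*Step 4: $g$ varies along $y$.* Take $p(z)=q(y^Tz)$. By (6.7) and Step 3,

$$E_\Phi(gp^2)\ge(1-\delta)(1-\varepsilon-4\delta)-(1+4\delta)\lambda_m\ge1-\varepsilon-\lambda_m-9\delta\ge11\delta .$$

Let $\bar g$ be the conditional mean of $g$ given $y^Tz$, under $\Phi$. It has mean zero. Put $\Gamma=E_\Phi\nabla g\nabla g^T$. The Poincaré inequality on the line and Jensen's inequality give $E_\Phi\bar g^2\le y^T\Gamma y$. Hence

$$(11\delta)^2\le\big(E_\Phi(\bar gp^2)\big)^2\le9^m\,y^T\Gamma y.$$

Also $\mathrm{tr}\,\Gamma\le2mK_1$ by (F4). Lemma 6.1 completes the proof. ∎

**Lemma 6.7.** *In the general version, for suitable $r$, the tables have the following property with probability at least $1-e^{-Kd}$. Whenever $Z$ is tame and $S,y$ are as in Lemma 6.5, some $e\in\mathcal E(S)$ has $e^Ty\ge c$.*

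**Proof.** By (6.6) and (6.7), $E_Sq(y^Tz)^2\ge E_\Phi q^2+\delta$. By (2.1),

$$E_Se^{sy^Tz}=\exp\Big(\frac{s^2}2+\sum_{j\ge3}\langle\kappa_j,y^{\otimes j}\rangle\frac{s^j}{j!}\Big)\Big(1+\sum_{j\ge1}\langle E_SA_j,y^{\otimes j}\rangle\frac{s^j}{j!}\Big).$$

Suppose all the displayed inner products with $j\le12$ were at most $a_0\le1$ in absolute value. Then the first 12 moments of $y^Tz$ on $S$ would be within $O(a_0)$ of the normal ones. This is impossible when $a_0$ is a small absolute multiple of $\delta$. There are therefore two cases.

*Case 1: $|\langle E_SA_j,y^{\otimes j}\rangle|\ge a_0$ for some $j\le12$.* Lemma 2.2 with $f=(\#Z/\#S)1_S$ gives $\|E_SA_j\|^2\le C/\nu$. This bounds the trace of the form $v\mapsto\|(E_SA_j)(v)\|^2$, whose value at $y$ is at least $a_0^2$. Apply Lemma 6.1.

*Case 2: $|\langle\kappa_j,y^{\otimes j}\rangle|\ge a_0$ for some $3\le j\le12$.* By Lemma 2.2, the tensor $U=\kappa_j$ satisfies

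$$\|U(v)\|\le a\quad\text{for all unit }v, \tag{6.9}$$

where $1\le a\le C$. We claim that the table can serve every symmetric $U$ satisfying (6.9), and every unit $y$. That is, it contains $W$ such that, for some $s\ge1$,

$$\|U(W)/s-U(y^{\otimes(j-2)})\|_{op}\le a_0/8. \tag{6.10}$$

Grant this, and put $\Omega=U(y^{\otimes(j-2)})$. Then $\|\Omega\|\le a$ and $|y^T\Omega y|\ge a_0$. By Weyl's inequality, $\Omega'=U(W)/s$ has at most $64a^2/a_0^2$ eigenvalues exceeding $a_0/4$ in absolute value.

Each of these is at most $2a$ in absolute value. Together they contribute at least $a_0/2$ to $|y^T\Omega'y|$. So one of their eigenvectors has $(e^Ty)^2\ge a_0^3/256a^3$, as required.

To prove the claim, first fix $(U,y)$. Write $W=s\,y^{\otimes(j-2)}+W'$, with $W'$ orthogonal to $y^{\otimes(j-2)}$. Then $s$ is standard normal and independent of $W'$. By Jensen's inequality, (F2) and (6.9),

$$E\|U(W')\|_{op}\le E\|U(W)\|_{op}\le a\sqrt{2\log2d}.$$

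By Markov's inequality, with probability at least $1/2$ we have both $\|U(W')\|_{op}\le4a\sqrt{2\log2d}$ and $\|W'\|\le2d^5$. Independently, $s\ge64(a/a_0)\sqrt{2\log2d}$ with probability at least $(2d)^{-C}$.

On these events, (6.10) holds with $a_0/16$ in place of $a_0/8$, and $\|W/s\|\le3d^5$. So (6.10) holds for all pairs within distance $cd^{-5}$ of $(U,y)$.

The admissible pairs lie in a ball of radius $2a\sqrt d$ in dimension at most $2d^{12}$. They have a $cd^{-5}$-net of size $\exp(Cd^{13})$. A given point of the net is missed by the whole table with probability at most $\exp(-(2d)^{K-C})$. A union bound proves the claim. ∎

**Proof of Theorems 3.1 and 3.2.** By Lemma 6.4, (6.2) holds throughout. So the procedure stops at a tame $Z$ for which no listed direction passes the test in [B].

Suppose that $|L^Tu|\le\eta$ for some unit vector $u$. Let $c_0$ be the constant of Lemma 6.6 or 6.7, and choose $\zeta=c_0\rho$. If $\rho\le|u-v|\le1$, then $v$ has a child $v'=v+\zeta e$ with

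$$|u-v'|^2\le|u-v|^2-2\zeta c_0\rho+\zeta^2=|u-v|^2-\zeta^2 .$$

Starting from $v=0$, we reach a vector with $|u-v|<\rho$ within $\lceil\zeta^{-2}\rceil$ generations. Its normalization is within $2\rho$ of $u$. By (6.5) it passes the test, a contradiction.

Thus $\|L^{-1}\|_{op}\le1/\eta$. Since $T_C=-L^{-1}b$ and $V_C=(L^TL)^{-1}$, Lemma 6.3 gives (3.2). The assertion about empty $Y$ is in Lemma 6.4.

It remains to count operations. Each step deletes at least one point, so there are at most $N$ rounds. A list has $M^{O(1)}$ generations. Each vector has $M^{O(1)}$ children in the normal version, and $(2d)^{M^{O(1)}}$ in the general version. All matrices have size $(Nd)^{O(1)}$.

We have described the eigenvalue problems and (3.1) as solved exactly, but accuracy $(NM)^{-O(1)}$ suffices. Standardized points have $|z_i|\le\sqrt N$, so all coefficients are polynomially bounded.

In [A], it is enough either to find a ratio above $K_0$ or to certify $(2K_0,k)$-tameness. Approximate eigenvectors are exact ones for a nearby matrix, and the arguments above allow such a change.

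Finally, (3.1) is Lipschitz with a polynomial constant on the product of a simplex and a ball. The subgradient method minimizes it to within $s$ in $(NM/s)^{O(1)}$ operations. By strong convexity in $w$, such an error changes the bounds on $w(S_0)$ and $\Pi$ in Step 3 by $O(\sqrt s)$. The margin $11\delta$ in Step 4 absorbs this.

Approximation does not affect equivariance, because all these calculations use only the standardized data. ∎

### 6.4. Proofs for Section 4

Put $\ell=2m+4$, and let $\alpha<\lambda_m$. Let $\Xi$ have the distribution in Lemma 2.1(b), with its atom at $t>0$. For $0<\eta<1/2$, let $F$ be the law of $\sqrt{1-\eta^2}\,\Xi+\eta W$, with $W$ an independent standard normal. Then $F$ has $\ell-1$ normal moments. With $t_\eta=t\sqrt{1-\eta^2}$,

$$P_{F,u}=\alpha N\big(t_\eta u,\ I-(1-\eta^2)uu^T\big)+(1-\alpha)Q \tag{6.11}$$

for some distribution $Q$. The normal component has standard deviation $\eta$ along $u$.

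**Proof of Theorem 4.1.** Take $\alpha=1-\varepsilon$. The density of $P_{F,u}$ with respect to $\Phi$ is

$$L_u(x)=1+\sum_{j\ge\ell}a_jh_j(u^Tx),\qquad a_j=(1-\eta^2)^{j/2}Eh_j(\Xi).$$

Cramér's inequality $|h_j(x)|\le1.09e^{x^2/4}$ gives $a_j^2\le C$, with $C$ independent of $j$ and $\eta$. So

$$|E_\Phi(L_u-1)(L_v-1)|=\Big|\sum_{j\ge\ell}a_j^2(u^Tv)^j\Big|\le\frac{C|u^Tv|^\ell}{1-|u^Tv|}.$$

Choose $0<c<1/2$ with $\ell(\frac12-c)>\gamma$. Put $s=d^{c-1/2}$ and $\tau=d^{-\gamma/2}$. Fix a question $f$, and let $\pi$ be the uniform measure of the set of $u$ with $E_{P_{F,u}}f-E_\Phi f>\tau$.

For independent uniform $u$ and $v$, the density of $u^Tv$ at $x$ is at most $\sqrt d(1-x^2)^{(d-3)/2}$. If $\pi>0$, average $L_u-1$ over the set just defined and apply Cauchy–Schwarz. Splitting at $|u^Tv|=s$ gives

$$\tau^2\le2Cs^\ell+4C\pi^{-2}\sqrt d\,(1-s^2)^{(d-5)/2}.$$

Since $s^\ell=o(\tau^2)$, we get $\pi\le\exp(-d^{2c}/5)$ for large $d$, uniformly in $\eta$. Negative deviations are handled in the same way.

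Answer each question by $E_\Phi f$ when that is admissible, and by the true mean otherwise. Fix the method's random choices. Let $T_0$ be its output when every answer is $E_\Phi f$. By a union bound, the actual output is $T_0$ for all but a fraction $o(1)$ of the directions $u$.

At least half of the directions have $u^TT_0\le0$. For these, by (6.11), the Mahalanobis error of $T_0$ is at least $t_\eta/\eta$. This exceeds $B$ for small $\eta$. Averaging over the random choices, some $u$ causes failure with probability at least $\frac12-o(1)$. ∎

**Proof of Theorem 4.2.** Take $1-\varepsilon<\alpha<\lambda_m$, and fix $\eta$ with $t_\eta-B\eta\ge t/2$. Split the observations into two samples of size $3n_0$, and let $T_1,T_2$ be the two estimates. Reject $\Phi$ if $|T_1|,|T_2|\le B+t$ and $T_1^TT_2\ge t^2/8$.

Under $\Phi$, equivariance makes $T_1$ and $T_2$ rotation invariant. They are independent, given any random choices of the estimator. On the event that their norms are at most $B+t$, their inner product is $O_P(d^{-1/2})$. So the probability of rejection tends to $0$.

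Under $P_{F,u}$, with probability tending to $1$, each sample contains at least $n_0$ points from the normal component of (6.11), and at most a fraction $\varepsilon$ of other points. By hypothesis and equivariance, each $T_i$ then has Mahalanobis error at most $B$, with probability tending to $1$. This gives $|T_i|\le B+t$ and $u^TT_i\ge t/2$.

The components of $T_1$ and $T_2$ in $u^\perp$ are independent and rotation invariant. So $T_1^TT_2\ge t^2/4-O_P(d^{-1/2})$, and the probability of rejection tends to $1$. ∎
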